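# On Policy Iteration with Small Modification Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy iteration (PI) solves a Markov decision process (MDP) by repeatedly switching states at which the current policy can be improved. Mansour and Singh showed that, with $n$ states and $k$ actions, a run visits at most $(enk/d)^d$ policies that have at most $d$ improvable states. They left open whether more can be gained from such small modification sets. We show that for all $k\ge2$ and $d<n/4$ their count is tight up to the constant in the base: Howard's greedy PI can visit $(nk/16d)^d$ such policies. For random PI with two actions and fixed $d$, the count is tight up to a polylogarithmic factor. With four actions, Howard's PI can visit $(n/2d)^d$ policies in a run that *never* has more than $d$ improvable states.

## 1 Introduction

Markov decision processes are the standard model of planning under uncertainty, and policy iteration [9] is one of the standard ways to solve them. At each step PI finds the single-state changes that would improve the current policy, called the modification set, and accepts some of them. Sequential PI accepts one, greedy PI accepts one at every improvable state, and random PI tosses a fair coin at each improvable state. Howard's PI is greedy PI in which each state takes its best-looking action.

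Mansour and Singh [11] gave the first non-trivial bounds for PI that are independent of the discount factor. They proved that greedy PI takes $O(k^n/n)$ steps, and that random PI on two-action MDPs takes $O(2^{0.78n})$ steps with high probability. Both proofs split the run in two. A step with a large modification set rules out many policies, while the steps with small modification sets are simply counted. In their conclusion they point out that this count may be wasteful. For example, in a two-action MDP a state that is the only improvable one is never switched again after that step. One might hope for a similar gain whenever only a few states are improvable.

Later work has not settled this point. Hollanders et al. [8] sharpened the count and showed that the resulting bound for greedy PI is tight for a combinatorial relaxation, but their extremal sequences are not runs of PI. Exponential lower bounds are known for sequential PI [12] and for Howard's PI [3, 7], the latter now even on deterministic two-action MDPs [13]. A lower bound of $\Omega(k^{n/2})$ is known for a specially designed sequential rule [1]. These results concern the total length of a run. We know of no earlier lower bound that is stated in terms of the number of improvable states and applies to actual MDPs.

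In this paper we show that small modification sets bring little benefit. For every $k\ge 2$ and $d<n/4$, Howard's PI can visit $(nk/16d)^d$ policies with at most $d$ improvable states, against the upper bound $(enk/d)^d$. For given $n$ and $k$, a single run does this for all such $d$ at once. For two actions and fixed $d$, random PI can visit $\Omega((n/\log n)^d)$ such policies with high probability.

We also consider runs in which *every* policy has at most $d$ improvable states. Such a run can visit $(n/d)^d$ policies under sequential PI with two actions, and $(n/2d)^d$ under Howard's PI with four actions. Under greedy PI with two actions it can visit $\Omega(n^{\lfloor (d-3)/2\rfloor})$ policies, for fixed $d\ge5$. So in none of these cases is there a bound of the form $f(d)\,\mathrm{poly}(n)$. We do find one real benefit: with two actions and $d=2$, greedy PI takes only $O(n^{3/2})$ steps.

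Our MDPs have stochastic transitions and discount factors close to one. The upper and lower bounds differ by a factor exponential in $d$, so our results do not show that the overall bounds $O(k^n/n)$ and $O(2^{0.78n})$ are tight.

The constructions use several known ideas. Hiding a large gain in a cycle that is kept from closing is due to Friedmann [4] and was brought to MDPs by Fearnley [3]. Racing long cycles against a randomized rule comes from Friedmann, Hansen and Zwick [5]. Scaling gains so that the largest gain follows a fixed priority appears in Disser and Mosis [2]. Counters whose digits have partner states appear in [1], and Gray-code runs go back to Klee and Minty [10].

Section 2 fixes notation. Section 3 gives our tool for building MDPs and applies it to sequential PI. Sections 4 and 5 treat greedy and random PI with two actions, Section 6 treats more actions, and Section 7 concludes.

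## 2 Model

We use the infinite-horizon discounted model of [11].

**Definition 1** *An MDP has a set $S$ of $n$ states, a set $A$ of $k$ actions, transition probabilities $P(s'|s,a)$, rewards $R(s,a)$ and a discount factor $\gamma<1$. For a policy $\pi:S\to A$, the expected discounted return from $s$ is $V^\pi(s)$, and $Q^\pi(s,a)=R(s,a)+\gamma\sum_{s'}P(s'|s,a)V^\pi(s')$.*

**Definition 2** *The modification set $T^\pi$ consists of the pairs $(s,a)$ with $Q^\pi(s,a)>V^\pi(s)$. For such a pair, $a$ is improving and $s$ is improvable. The width of $\pi$ is its number of improvable states. The width of a run is the largest width of its policies.*

At each iteration, general PI forms a set $L^\pi\subseteq T^\pi$ with one pair for each improvable state, and applies a non-empty subset of $L^\pi$. Sequential PI applies one pair and greedy PI applies all of them. Random PI applies each pair independently with probability $1/2$; as in [11], it may apply none. Howard's PI is greedy PI in which $L^\pi$ picks actions that maximize $Q^\pi$. With two actions, greedy PI and Howard's PI coincide.

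We always count distinct policies, and our lower bounds are for a suitable initial policy. An MDP with fewer than $n$ states can be padded with absorbing states.

## 3 General Policy Iteration

We need two facts from [11]. The first combines Theorem 1 and Lemma 4 there, and the second is Corollary 13.

**Theorem 1 (Mansour and Singh)** *In a run of general PI, no policy that follows $\pi$ agrees with $\pi$ on all the improvable states of $\pi$. For $1\le d\le n$, the run visits at most $\sum_{j\le d}\binom nj k^j\le(enk/d)^d$ policies of width at most $d$.*

Examples are easier to design if transition "probabilities" may be negative. A *system* assigns to each state $s$ and action $a$ an affine function $F_{s,a}(y)$ of a vector $y$ indexed by the states. The value $y^\pi$ of a policy solves $y(s)=F_{s,\pi(s)}(y)$ for all $s$. Action $a$ is improving at $s$ if $F_{s,a}(y^\pi)>y^\pi(s)$.

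Our systems depend on a parameter $\epsilon$. Limits and estimates in $\epsilon$ refer to $\epsilon\to0^+$ with everything else fixed. There are finitely many policies, so one small $\epsilon$ serves for all of them.

**Definition 3** *A system is layered if its states are divided into a sequence of layers and every action has the form*
$$F_{s,a}(y)=(1-\delta)\,y(s')+\delta\,G(y).$$
*Here $s'$ is in the layer of $s$, $0<\delta\le1$, and $G$ is affine; $\delta$ and $G$ may depend on $s$, $a$ and $\epsilon$. The constant term and coefficients of $G$ are $O(1)$, and its coefficients on the layer of $s$ and on later layers are $O(\epsilon)$.*

Thus a layer may depend strongly on earlier layers and weakly on everything else. The next lemma turns such a system into an MDP.

**Lemma 2** *Consider a layered system with a priority order on the actions of each state. For small $\epsilon$, every $y^\pi$ exists, is unique and is $O(1)$. Moreover, there is an MDP with one extra, absorbing, state in which every policy has the same improving actions as in the system. At every improvable state, the improving action of highest priority is the unique maximizer of $Q^\pi$.*

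**Proof:** Let the system have $N$ states. Divide the variables and the functions of the $i$-th layer by $w^i$, where $w$ is a large constant. This preserves the improving actions, and it multiplies a coefficient of layer $i$ on layer $i'$ by $w^{i'-i}$. Taking $w$ large and then $\epsilon$ small, we may assume that all coefficients of every $G$ are at most $1/(4N)$ in absolute value.

Write $F_{s,a}(y)=\mu_0+\sum_u\mu(u)y(u)$ and $\eta=1-\sum_u\mu(u)$. Then $\eta\ge3\delta/4$ and $\mu(u)\ge-\delta/(4N)$. So the numbers $\mu'(u)=\mu(u)+\eta/(2N)$ are non-negative, and their sum is $1-\eta/2<1$. The invertible substitution $V(s)=y(s)+\frac1N\sum_u y(u)$ gives
$$F_{s,a}(y)-y(s)=\mu_0+\sum_u\mu'(u)V(u)-V(s).$$

Let $0<\tau<1$. If $a$ is $i$-th in the priority order of $s$, put $R(s,a)=\tau^i\mu_0$ and $\mu''=\tau^i\mu'+(1-\tau^i)\mathbf 1_s$. Choose $\gamma<1$ larger than all the sums $\sum_u\mu''(u)$. Set $P(u|s,a)=\mu''(u)/\gamma$, and send the remaining probability to an absorbing state with reward zero. Then
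$$R(s,a)+\gamma\sum_uP(u|s,a)V(u)-V(s)=\tau^i\,\bigl(F_{s,a}(y)-y(s)\bigr).$$
Hence the equations for $y^\pi$ are equivalent to the Bellman equations for $V^\pi$, and the improving actions agree. Since $y^\pi$ does not depend on $\tau$, the claim about priorities holds for small $\tau$.

Finally, let $C$ bound the constant terms of the functions $G$. At a state maximizing $|y^\pi(s)|$ we get $\|y^\pi\|_\infty\le(1-\delta)\|y^\pi\|_\infty+\delta(C+\|y^\pi\|_\infty/4)$. So $\|y^\pi\|_\infty\le4C/3$. $\square$

A state with too few actions can be given copies of an existing action at lowest priority. This changes neither the widths nor the run of Howard's PI.

Our first application shows that a run can be long even though all its modification sets are small.

**Theorem 3** *For $1\le d<n$ there is a two-action MDP with $n$ states on which some run of sequential PI has width $d$ and visits at least $(n/d)^d$ policies.*

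**Proof:** Let $b=\lfloor(n-1)/d\rfloor$, so $b+1\ge n/d$. The system has $d$ paths, and path $j$ has states $(j,1),\dots,(j,b)$. Each path is a layer, with path $d$ first. Starting from $x_d=1$, define affine functions of $y$ by
$$W_{j,0}=2+x_j,\qquad W_{j,q}=y(j,q)\ \ (1\le q\le b),\qquad W_{j,b+1}=2-x_j,$$
$$D_{j,q}=\tfrac12(W_{j,q}-W_{j,q+1}),\qquad x_{j-1}=\sum_{q=0}^b(-1)^qD_{j,q}.$$
State $(j,q)$ has the action *left*, worth $(1-\epsilon^j)W_{j,q-1}$, and the action *right*, worth $(1-\epsilon^j)W_{j,q+1}$. The system is layered, because $x_j$ depends only on the paths above $j$.

A *position* $p\in\{0,\dots,b\}^d$ stands for the policy in which the first $p_j$ states of path $j$ play left and the others play right. Put $\bar x_j=(-1)^{p_{j+1}+\dots+p_d}$. Downward induction on $j$ gives
$$x_j=\bar x_j+O(\epsilon^{j+1}),\qquad D_{j,q}=\bar x_j\,\mathbf 1[q=p_j]+O(\epsilon^j).\tag{1}$$
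So each path has a *good end*, worth about $3$, and a *bad end*, worth about $1$. Among the states heading for the bad end, call the one farthest from it the *front*. A path with no such state is *finished*.

A front is improvable, since turning around raises its value from about $1$ to about $3$. Any other state would turn towards a neighbor or an end whose value is below its own, so it is not improvable. Thus every position has width at most $d$.

Start at $p=0$, where all states head for their bad ends, and always switch the front of the lowest unfinished path. A switch in path $j$ exchanges the good and bad ends of all lower paths. These were finished, so all their states again head for the bad end. The number of steps needed to finish paths $1,\dots,j$ therefore satisfies $N_j=(b+1)N_{j-1}+b$, with $N_0=0$. The run visits $N_d+1=(b+1)^d$ policies. $\square$

## 4 Greedy Policy Iteration

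Greedy PI cannot leave an improvable state alone. To delay one part of an MDP we must keep it busy with switches that lead nowhere. We build a two-action system that does so, and use it both here and in Section 5.

The system simulates a simple process. There are *cells* $1,\dots,m$, and each cell has a set of *children* among the lower cells. The process keeps a set $Z$ of cells. In one *round*, the lowest cell of $Z$ is removed and its children are added. The process stops when $Z$ is empty. No set repeats, since $\sum_{c\in Z}2^c$ decreases. We use two choices of children.

* **The counter.** The children of a cell are all lower cells, and initially $Z=\{1,\dots,m\}$. The process counts down in binary and meets every subset of the cells.
* **The grid with $d$ rows of length $b$.** The cells are the pairs $(j,i)$ with $1\le j\le d$ and $1\le i\le b$, in lexicographic order. The children of $(j,i)$ are $(j,i-1)$ and $(j-1,b)$, when they exist. Initially $Z=\{(d,b)\}$. The set $Z$ never has two cells in one row, so $|Z|\le d$. The number of rounds satisfies $N_d=b(1+N_{d-1})$ with $N_0=0$, so it lies between $b^d$ and $(b+1)^d$.

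Cell $c$ consists of a *ring* of states $u_{c,1},\dots,u_{c,\ell}$, indexed cyclically, and a *timer* of states $v_{c,1},\dots,v_{c,r}$. Writing $v_{c,0}=u_{c,1}$, the actions are as follows.

| State | First action | Second action |
|---|---|---|
| $u_{c,i}$ | *out*: $\epsilon\,g_{c,i}$ | *in*: $(1-\epsilon)\,y(u_{c,i+1})+\epsilon z_c$ |
| $v_{c,i}$ | *off*: $0$ | *on*: $y(v_{c,i-1})-\sqrt\epsilon$ |

Here, with $M=10m\ell$,
$$f_c=y(u_{c,1})-y(v_{c,r}),\qquad z_c=1-2\sum_{c'\text{ parent of }c}f_{c'},\qquad H_c=\sum_{c'<c}\bigl(1-y(u_{c',1})\bigr),$$
$$g_{c,i}=M\alpha_i+M^2\beta_i\,H_c+M^3\kappa_i\sum_{c'}f_{c'}.$$
The *profiles* $\alpha,\beta,\kappa\in\{0,\dots,\ell\}^\ell$ assign heights to the ring states and are chosen later. Each of $\beta$ and $\kappa$ will have distinct entries.

The system is layered. Take the cells from highest to lowest, and within a cell take the ring as one layer, followed by the timer states one by one.

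A ring is *closed* if all its states are in, and *open* otherwise. A cell is *firing* if its ring is closed and its timer is not entirely on. If some cell is firing, we say that $\kappa$ *governs* all open rings. Otherwise $\alpha$ governs the lowest open ring and $\beta$ governs the other open rings. A state *prefers* the action that is worth strictly more.

The next lemma removes the numbers from the analysis.

**Lemma 4** *For small $\epsilon$, the following hold at every policy with at most one firing cell. Call a cell reset if it is a child of a firing cell.*

1. *The states of a closed ring prefer out if the cell is reset, and in otherwise.*
2. *A timer state prefers on if its ring is closed, its cell is not reset, and all earlier states of the timer are on. Otherwise it prefers off.*
3. *In an open ring governed by the profile $h$, let $i^+$ be the first state after $i$ in cyclic order that is out, possibly $i$ itself. Unless $i^+=i$ and the cell is reset, state $i$ prefers in if $h_{i^+}\ge h_i$, and out otherwise.*

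**Proof:** All values are $O(1)$ by Lemma 2. The states of a closed ring have value exactly $z_c$, and those of an open ring have value $O(\epsilon)$. The value of $v_{c,i}$ is $y(u_{c,1})-i\sqrt\epsilon$ if $v_{c,1},\dots,v_{c,i}$ are all on, and otherwise lies in $[-r\sqrt\epsilon,0]$.

Hence $f_c\to0$ unless $c$ is firing, in which case $f_c-z_c\to0$. The parents of a firing cell are not firing, so for that cell $f_c\to1$. It follows that $z_c\to-1$ if $c$ is reset, and $z_c\to1$ otherwise. This gives the first two claims, since $O(\epsilon)-\sqrt\epsilon<0$.

For the third claim, let $t\in\{1,\dots,\ell\}$ be the cyclic distance from $i$ to $i^+$. At state $i$, the action in is worth $(1-\epsilon)^t\epsilon g_{c,i^+}+(1-(1-\epsilon)^t)z_c$. It exceeds the action out by
$$\epsilon\,(g_{c,i^+}-g_{c,i}+tz_c)+O(\epsilon^2).$$
If $i^+=i$ and the cell is not reset, this is positive. Suppose $i^+\ne i$.

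If a cell is firing, then $\sum f_{c'}\to1$ and the limit of $H_c$ is in $[0,2m]$. By the choice of $M$, the term with $\kappa$ decides the sign.

If no cell is firing, then $\sum f_{c'}\to0$, $z_c\to1$, and $H_c$ tends to the number of open rings below $c$. If that number is positive, the term with $\beta$ decides the sign. If it is zero, the bracket tends to $M(\alpha_{i^+}-\alpha_i)+t$, which is positive if $\alpha_{i^+}\ge\alpha_i$ and negative otherwise. $\square$

We now prove the lower bound on the number of small modification sets.

**Theorem 5** *For every $m\ge1$ there is a two-action MDP with $4m+1$ states on which a single run of greedy PI visits at least $\binom mj$ policies of width exactly $j$, for every $0\le j\le m$.*

**Proof:** Use the counter with $\ell=3$, $r=1$, $\alpha=(1,0,0)$, $\beta=(3,2,1)$ and $\kappa=(1,2,3)$. We describe a ring by the set of its states that are in. A policy *represents* $Z$ if each cell in $Z$ has ring $\emptyset$ or $\{1\}$ and its timer off, and every other cell has its ring closed and its timer on.

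Suppose the current policy represents $Z\ne\emptyset$, and let $c=\min Z$. The children of $c$ are lower than $c$, so they are outside $Z$. By Lemma 4 the next three iterations are as follows. Cell $c$ is firing during the third, and the cells not listed do not change.

| | Cell $c$ | Other cells of $Z$ | Children of $c$ |
|---|---|---|---|
| Start | $\emptyset$ or $\{1\}$, off | $\emptyset$ or $\{1\}$, off | closed, on |
| After iteration 1 | $\{2,3\}$, off | $\{3\}$, off | closed, on |
| After iteration 2 | closed, off | $\{2,3\}$, off | closed, on |
| After iteration 3 | closed, on | $\{1\}$, off | $\emptyset$, off |

The last policy represents the next set of the process. Iteration 2 switches exactly one state in each cell of $Z$ and no other state, so it starts from a policy of width $|Z|$. A policy representing $\emptyset$ has width zero. Every subset of the cells occurs as $Z$, and the theorem follows. $\square$

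This run also contains large modification sets. The grid avoids them.

**Theorem 6** *Let $d\ge5$, $d'=\lfloor(d-3)/2\rfloor$ and $n>3d'$. There is a two-action MDP with $n$ states on which greedy PI has a run of width at most $d$ with at least $2\lfloor(n-1)/(3d')\rfloor^{d'}$ iterations.*

**Proof:** Use the grid with $d'$ rows of length $\lfloor(n-1)/(3d')\rfloor$. Take $\ell=2$, $r=1$, $\alpha=(0,0)$, $\beta=(2,1)$ and $\kappa=(1,2)$, and represent sets as in the previous proof.

By Lemma 4, a round from $Z$ to the next set $Z'$ now takes two iterations. In the first, the ring of $c=\min Z$ closes and the other open rings become $\{2\}$. This switches at most $2|Z|$ states. In the second, the timer of $c$ turns on, the other open rings become $\{1\}$, and each child of $c$ switches all three of its states. There are at most two children, so this switches at most $2|Z'|+3\le d$ states. $\square$

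The exponent here is about $d/2$ rather than $d$. At least for $d=2$, some loss relative to Theorem 3 is unavoidable. The last step of the following proof is the rank argument known from parametric spanning trees [6].

**Theorem 7** *On a two-action MDP, a run of greedy PI of width at most two has at most $2n^{3/2}+n$ iterations.*

**Proof:** Call a state *wrong* if its current action differs from its action in the final policy. By Theorem 1, every iteration corrects a wrong state. So an iteration either only corrects states, or is a *swap* $(i,j)$ that corrects $i$ and makes $j$ wrong. Iterations of the first kind make at most $n$ corrections in total.

By Theorem 1, after a swap $(i,j)$ the state $j$ is wrong whenever $i$ is. Hence no swap is repeated. Also, the arcs $i\to j$ form an acyclic graph. Indeed, if earlier arcs formed a path from $j$ to $i$, then $i$ would be wrong just after the swap $(i,j)$.

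Number the states $1,\dots,n$ so that every arc goes upward, and consider the sum of the numbers of the wrong states. A swap raises it by $j-i$. The other iterations lower it by at most $n^2$ in total, and it ends at zero. So at most $n^{3/2}$ swaps have $j-i>\sqrt n$. There are at most $n^{3/2}$ pairs with $0<j-i\le\sqrt n$. $\square$

## 5 Random Policy Iteration

Random PI does not keep the cells in step, and a short ring would soon close by accident. We therefore use long rings and long timers.

Take the grid with $d$ rows of length $b$, timers of length $r\ge 2$, and rings of length $\ell=36r$. Let $X$ be the first half of a ring and $Y$ the second. Let $\beta$ decrease strictly along $X$ and then $Y$, and let $\kappa$ decrease strictly along $Y$ and then $X$. Let $\alpha$ be $r,r-1,\dots,1$ on the first $r$ states of $Y$, and zero elsewhere.

A state *stalls* in a stretch of iterations if it is improvable but is not switched in each of the first $r-1$ of them. Given the past, this has probability at most $2^{1-r}$. The next lemma shows that each of $\beta$ and $\kappa$ clears the half of the ring that the other one fills.

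**Lemma 8** *Suppose one of $\beta,\kappa$ governs a ring for a stretch of at most $6r$ iterations, during which at most one cell is firing. List the ring by decreasing height, and suppose that initially more than $6r$ states in the second half of the list are out. Then the ring stays open. If none of its states stalls, then after the first $r-1$ iterations the first half of the list is entirely out, and it stays so to the end of the stretch. In each later iteration of the stretch the ring has exactly one improvable state.*

**Proof:** By Lemma 4, as long as two states are out, a state prefers in exactly when all later states of the list are in. So the improvable states are the last out-state and the in-states that precede it. At most one state goes in per iteration. Hence at least two states are out at the start of every iteration, and the last out-state remains in the second half.

The last out-state only moves towards the head of the list. An in-state that precedes it has therefore been in, and improvable, since the stretch began. If no state stalls, none of these is left after $r-1$ iterations. $\square$

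We can now follow the process round by round.

**Theorem 9** *Let $d\ge1$, $r=\lceil(d+2)\log_2n\rceil+3$ and $b=\lfloor(n-1)/(37rd)\rfloor$, and assume $b\ge1$. There is a two-action MDP with $n$ states on which, with probability at least $1-1/n$, random PI visits at least $b^d$ policies of width at most $d$. For fixed $d$ this is $\Omega((n/\log n)^d)$.*

**Proof:** The system above has $37rdb\le n-1$ states. Now say that a policy *represents* $Z$ if each cell in $Z$ has all of $Y$ out and its timer entirely off, and every other cell has its ring closed and its timer entirely on. Suppose the current policy represents $Z\ne\emptyset$, and let $c=\min Z$. We describe one round, assuming that none of the following failures occurs:

* (a) a state stalls in one of the stretches considered below;
* (b) one of the two sequences of $r$ successive switches below takes more than $5r$ iterations;
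* (c) in the first iteration in which $c$ is firing, some child of $c$ switches at most $6r$ states of $X$.

*The first phase* lasts until the ring of $c$ closes. This ring is governed by $\alpha$. Its states of height zero always prefer in, so they are all in after $r-1$ iterations. The $i$-th state of $Y$, for $i\le r$, prefers in exactly when every ring state other than the first $i$ states of $Y$ is in. So these $r$ states go in successively, from last to first, and the phase lasts between $r$ and $6r$ iterations.

The other cells of $Z$ are governed by $\beta$, and Lemma 8 applies to them. No timer state and no cell outside $Z$ is improvable. In the last iteration of the phase, each cell of $Z$ thus has exactly one improvable state, and the policy has width $|Z|\le d$. At the end of the phase, all of $X$ is out in each remaining open ring.

*The second phase* lasts while $c$ is firing. Its timer turns on by $r$ successive switches, so the phase lasts between $r$ and $5r$ iterations. Lemma 8, applied with $\kappa$, shows that the other rings of $Z$ stay open and end with all of $Y$ out.

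In the first iteration of this phase, all ring states of each child of $c$ prefer out, and more than $6r$ states of its half $X$ are switched. Lemma 8 applies to the child for the rest of the phase, which has at least $r-1$ iterations. So the child stays open, never fires, and ends with all of $Y$ out. Its timer states prefer off throughout the phase, so they end off. The resulting policy represents the next set of the process.

It remains to bound the failures. Each state is considered in at most two stretches per round, so (a) has probability at most $4n2^{-r}$. By Hoeffding's inequality,
$$\Pr[\mathrm{Bin}(5r,\tfrac12)\le r]\le e^{-0.9r}\le2^{-r},\qquad\Pr[\mathrm{Bin}(18r,\tfrac12)\le6r]\le e^{-r}\le2^{-r}.$$
So (b) and (c) together have probability at most $4\cdot2^{-r}$. A round therefore fails with probability at most $8n2^{-r}\le n^{-d-1}$. There are at most $(b+1)^d\le n^d$ rounds, so with probability at least $1-1/n$ none fails. In that case there are at least $b^d$ rounds, and they supply distinct policies of width at most $d$. $\square$

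## 6 Multi-Action MDPs

With more than two actions, a single state can do the work of a ring. It alternates between two nearly equal actions of high priority, while a much better action of low priority waits. We first use this to obtain the dependence on $k$ in Theorem 1.

**Theorem 10** *Let $k\ge3$, $K=\lfloor(k-1)/2\rfloor$ and $m\ge1$. There is a $k$-action MDP with $2m+1$ states on which a single run of Howard's PI visits at least $\binom mjK^j$ policies of width exactly $j$, for every $0\le j\le m$.*

**Proof:** The states are $u_m,v_m,\dots,u_1,v_1$, each forming a layer, in this order. Put $\lambda=1/3$, $\rho_m=1$ and $\rho_{j-1}=y(v_j)$. The actions are as follows.

| State | Action | Worth |
|---|---|---|
| $u_j$ | $i$, for $0\le i\le K$ | $-\lambda^i\rho_j$ |
| $u_j$ | $i'$, for $0\le i<K$ | $-\lambda^i\rho_j+\epsilon\,\bigl(\rho_0-2\lambda^{2i+2K(j-1)}\rho_j\bigr)$ |
| $v_j$ | $i$, for $0\le i\le K$ | $-2\lambda^iy(u_j)-\lambda^{2i}\rho_j$ |

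The actions $i$ and $i'$ have *level* $i$. At every state, lower levels have higher priority. Within a level, $0$ precedes $0'$, and $i'$ precedes $i$ for $i\ge1$. The system is layered, so by Lemma 2 Howard's PI takes the first improving action at every improvable state.

We compute in the limit $\epsilon\to0$. Every comparison below between different levels is strict in the limit. The comparison between $i'$ and $i$ is decided by the bracket in the table, whose limit is non-zero whenever we use it. If $u_j$ plays an action of level $a$, then action $i$ of $v_j$ is worth
$$\rho_j\,\bigl(\lambda^{2a}-(\lambda^i-\lambda^a)^2\bigr).\tag{2}$$
This is $\lambda^{2a}\rho_j$ for $i=a$, and $-3\lambda^{2a}\rho_j$ for $i=a-1$.

For a vector $a\in\{0,\dots,K\}^m$, let $\pi_a$ be the policy in which both $u_j$ and $v_j$ play $a_j$. At $\pi_a$ all $\rho_j$ are positive. By (2) no $v_j$ is improvable. At $u_j$, higher levels are improving and lower levels are not. So the width of $\pi_a$ is the number of digits $a_j$ below $K$.

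Suppose there is such a digit, and let $c$ be the lowest index with $a_c<K$. Since $\rho_0=\lambda^{2(a_1+\dots+a_j)}\rho_j$, the action $a_j'$ is improving exactly when some digit below $j$ is less than $K$. Hence in the first iteration every $u_j$ with $j>c$ and $a_j<K$ moves to $a_j'$. State $u_c$ moves to $(a_c+1)'$, or to $K$ if $a_c+1=K$.

Now $v_c$ is one level behind $u_c$. By (2), $\rho_j>0$ for $j\ge c$ and $\rho_j<0$ for $j<c$. In particular $\rho_0<0$. The second iteration has three effects.

* For $j\ge c$ the bracket is negative and lower levels are not improving. So $u_j$ drops its prime if it has one, and otherwise stays at $K$.
* By (2), $v_c$ moves to $a_c+1$, and $v_j$ stays put for $j>c$.
* For $j<c$, the current action $K$ is now the worst action of both $u_j$ and $v_j$, so both move to $0$.

The result is the policy of the successor of $a$ in base $K+1$. From $a=0$ the run therefore visits every $\pi_a$, and $\binom mjK^j$ of these have width $j$. $\square$

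Together with the two-action case, this determines the count up to the constant in the base.

**Corollary 11** *For $k\ge2$ and $1\le d<n/4$, the largest number of policies of width at most $d$ that Howard's PI can visit, on an MDP with $n$ states and $k$ actions, lies between $(nk/16d)^d$ and $(enk/d)^d$.*

**Proof:** The upper bound is Theorem 1. For $k=2$, apply Theorem 5 with $m=\lfloor(n-1)/4\rfloor\ge n/8$. For $k\ge3$, apply Theorem 10 with $m=\lfloor(n-1)/2\rfloor\ge n/4$, noting that $K\ge k/4$. In both cases $d\le m$ and $\binom md\ge(m/d)^d$. $\square$

Finally, we make greedy PI follow the run of Theorem 3. This shows that the saving in Theorem 7 is special to two actions.

**Theorem 12** *For $1\le d<n$ there is a four-action MDP with $n$ states on which Howard's PI has a run of width $d$ that visits at least $(n/2d)^d$ policies. The same holds with three actions for greedy PI with a suitable choice of the sets $L^\pi$.*

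**Proof:** Take the system of Theorem 3, with $b$ the largest odd integer not exceeding $(n-1)/d$. Then $b+1\ge n/2d$. Define
$$t_{j,q}=\tfrac12\bigl((1-x_j)\,q+(1+x_j)(b+1-q)\bigr),\qquad\phi_{j,q}=D_{j,q-1}-D_{j,q},$$
$$\psi_j=\frac1{3d}\Bigl(\sum_{i<j}(1+D_{i,0}-D_{i,b})-\tfrac12-d\,(1+x_0)\Bigr).$$
Give each state $(j,q)$ with $j\ge2$ two more actions, each worth $1+\epsilon^j(g-t_{j,q})$ for an *offset* $g$. The action *wait* has $g=2\phi_{j,q}-1$, and the action *wait′* has $g=2\phi_{j,q}-1+\psi_j$. Wait has the highest priority and wait′ the next. The system is still layered.

Consider a policy obtained from a position by letting some fronts play wait or wait′. Such a front still has value $1+O(\epsilon^j)$, so (1) still holds. It gives the following limits.

* $t_{j,q}$ tends to the distance $t$ from $(j,q)$ to the bad end.
* $\phi_{j,q}$ tends to $1$ at the front, and to $0$ at the states between the front and the bad end.
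* $1+D_{i,0}-D_{i,b}$ tends to $0$ if path $i$ is finished, and to $1$ or $2$ otherwise. So the limit of $\psi_j$ lies in $(-1,1)$. It is positive if $\bar x_0=-1$ and some path below $j$ is unfinished, and negative otherwise.

At the front, and at the states between it and the bad end, heading for the bad end is worth $1-t\epsilon^j+o(\epsilon^j)$. This corresponds to offset $0$.

We claim that only fronts are improvable. A state heading for the good end is worth about $3$, so it gains nothing by waiting, and as before it gains nothing by turning. At a state between the front and the bad end, both waiting offsets are negative in the limit. Turning leads to a neighbor at distance $t+1$, whose current action has some limiting offset $g<2$. So turning corresponds to offset $g-2<0$. This proves the claim, and such policies have width at most $d$.

Start at position $0$. We show by induction that each iteration turns exactly the front of the lowest unfinished path, so that $\bar x_0$ alternates in sign. The invariant is that every front on a path $j\ge2$ plays wait when $\bar x_0=-1$, and either plays wait′ or heads for the bad end when $\bar x_0=1$. The front of path 1, if there is one, always turns.

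Suppose $\bar x_0=1$. A finished path 1 has $(\bar x_1,p_1)=(1,b)$ or $(-1,0)$, and since $b$ is odd, both give $\bar x_0=-1$. So path 1 is unfinished. At each front on a path $j\ge2$, wait has offset $1$ and the current action has a smaller offset. All these fronts therefore move to wait, and no new front appears on these paths.

Suppose $\bar x_0=-1$. A front on a path $j\ge2$ moves to wait′ if some lower path is unfinished. Otherwise its only improving action is to turn. Any new front heads for the bad end. This preserves the invariant, so the run passes through all $(b+1)^d$ positions, as in Theorem 3.

For three actions, use a single waiting action with $g=2\phi_{j,q}-2+x_0$. In the limit its offset is $\bar x_0$ at the front and negative between the front and the bad end, so again only fronts are improvable. Let $L^\pi$ turn the front of the lowest unfinished path. Let it move every other front to the waiting action when $\bar x_0=1$, and back towards the bad end when $\bar x_0=-1$. By the same induction all these switches are improving, and the run passes through the same positions. $\square$

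## 7 Conclusion

We have examined how much the analysis of Mansour and Singh loses by merely counting small modification sets. For Howard's PI and $d<n/4$, it loses at most a factor $C^d$ for an absolute constant $C$, whatever the number of actions. For random PI with two actions and fixed $d$, it loses at most a polylogarithmic factor. For any fixed $k\ge4$, even the promise that a whole run of Howard's PI has width at most $d<n$ leaves a worst case of $(\Theta(n/d))^d$ policies.

Two questions remain open. The first is the length of bounded-width runs of greedy PI with two actions. The exponent lies between $\lfloor(d-3)/2\rfloor$ and $d$, and Theorem 7 shows that it is below $d$ when $d=2$. The second is the constant in the base of Corollary 11. With two actions and fixed $d$, our examples realize about a $4^{-d}$ fraction of all sets of $d$ states. Finding the true fraction for $d$ proportional to $n$ would bear directly on whether the bound $O(2^n/n)$ is close to tight for MDPs.
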